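\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks[4]

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{ass}{Assumption}

\def\d{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\Cs}{\mathscr{C}}
\newcommand{\Sm}{\mathcal{S}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\emp}{\mathsf{m}}
\newcommand{\pa}{\partial}
\newcommand{\eps}{\varepsilon}
\newcommand{\ug}{\underline{\gamma}}
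\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bG}{\boldsymbol{\Gamma}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Convex mean-field control under almost sure constraints of any order: Sharp finite-population rates from the Lagrange multiplier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a population of $N$ agents, a dynamic constraint on the law of the state becomes an almost sure constraint on the empirical measure. We determine the order of the resulting loss in extended mean-field control with linear dynamics and additive, possibly degenerate, noise. The costs are smooth, convex and strongly convex in the control. There are finitely many smooth concave constraints with continuous barriers, subject to strict feasibility and linear independence conditions. Suppose that the constrained output has uniform relative degree $k$ for the control and $j\le k$ for the noise, and that the Lagrange multiplier $\nu$ of the limit problem is nonzero. We prove that the gap between the values and the mean square distance between the optimal controls are both comparable to $N^{-1}\sum_Q|Q|^{-2(k-j)}$, where $Q$ runs over the dyadic time intervals with $N|Q|^{4k-2j-1}\nu(Q)^2\ge1$. The Radon measure $\nu$ needs no regularity. The rate is $N^{-2k/(4k-2j+1)}$ exactly when $\nu$ has an absolutely continuous part, and every exponent in $(1/2,1)$ occurs in a linear-quadratic example. The proof uses a causal thresholding construction, which enforces the constraints with probability one even if the noise reaches the output before the control does.
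\end{abstract}

\section{Introduction}\label{sec:intro}

Reserves, capacities and risk limits lead to two kinds of constraints in stochastic control: those imposed on almost every path, and those imposed on expectations. In a large cooperative population, the two kinds express the same requirement at different scales. A bound on an aggregate of $N$ agents, such as their mean position or their dispersion, is a pathwise constraint on a high-dimensional state. In the mean-field control (MFC) limit the aggregate is deterministic, and the bound becomes a dynamic expectation constraint. The limit problem is much simpler, but finitely many agents who follow its solution will in general fluctuate across the barrier. To use the limit one must know how to remove these violations, and at what cost.

Each kind of constraint has its own literature. On the pathwise side, Lasry and Lions \cite{LL} confine a nondegenerate diffusion by a singular drift, and recent contributions include De Angelis and Ekstr\"om \cite{DE} and Lise and Touzi \cite{LT}. On the side of expectations, Hu et al.\ \cite{HTX} derive a stochastic maximum principle (SMP) whose multiplier is a measure in time; Germain et al.\ \cite{GPW} treat constraints on the law by a level-set method; Bo et al.\ \cite{BWY,BWY2} develop a Lagrangian method for extended MFC, the class with joint state-control law dependence studied by Acciaio et al.\ \cite{ABC}, and attach a Radon measure to each dynamic expectation constraint. When control and noise act in every direction and the data are smooth, Daudin \cite{Dau1} and Chaintron and Conforti \cite{CC} show that this measure has a bounded density inside the time interval. In the generality of \cite{BWY} it need not. Barriers may be merely continuous, and the control may reach the constraint only after several integrations, which produces atoms and even cascades of atoms already in deterministic problems (Hartl et al.\ \cite{HSV}, Robbins \cite{Rob}).

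Without constraints, the passage from $N$ agents to the limit is well understood. Lacker \cite{Lac} and Djete \cite{Dje} prove convergence in great generality; Carmona and Delarue \cite{CD} obtain rates in the convex case from the SMP; Cardaliaguet et al.\ \cite{CDJS}, Daudin et al.\ \cite{DDJ} and Munoz \cite{Mun} obtain rates without convexity. With an almost sure constraint on the empirical measure, the closest work is Daudin \cite{Dau2}, where convergence of the values is proved by compactness for drift-controlled agents with nondegenerate noise.

This paper shows that the Radon multiplier of \cite{BWY} determines the rate of convergence. We work within the convex setting of the sufficient SMP in \cite{BWY}. The dynamics are linear with additive noise, the costs are smooth and convex, and the constraints are smooth and concave. We also require strong convexity in the control, strict feasibility and linear independence of the active constraints. The constraints bear on a linear output of the state, which the control reaches after $k$ integrations and the white noise after $j$ integrations. Let $V_N$ and $V$ be the two values, and let $\nu$ be the sum of the multipliers. If $j\le k$ and $\nu\ne0$, Theorem~\ref{thm:main} states that
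\begin{align}\label{eq:intro}
V_N-V\ \asymp\ \frac1N\sum_{Q\ \text{dyadic}}|Q|^{-2(k-j)}\,\mathbf 1_{\{N|Q|^{4k-2j-1}\nu(Q)^2\ge1\}},
\end{align}
and that the mean square distance between the optimal controls has the same order. If $j>k$ or $\nu=0$, both are $O(1/N)$. Thus the rate depends on the model only through two integers and the distribution of $\nu$ across time scales. A multiplier that is Ahlfors regular of dimension $d\in[0,1]$ gives the exponent
\[
\frac{2k-1+d}{4k-2j-1+2d},
\]
with an extra factor $\log N$ when $j=k$ and $d=0$. A single linear-quadratic (LQ) model of agents with inertia, with constant coefficients and a constant barrier, exhibits the four rates $N^{-4/7}$, $N^{-3/5}$, $N^{-4/5}$ and $N^{-1}\log N$.

The proof has two main ingredients. The first is needed even for feasibility, because for $j<k$ no singular drift can be applied to the output. We decompose the fluctuation causally into dyadic time scales, and cancel a fine scale only when it is exceptionally large. This gives a smooth adapted process at a \emph{deterministic} distance from the fluctuation (Theorem~\ref{thm:smooth}). The second ingredient is a lower bound that adds up all scales without loss. We project the control onto the information revealed in disjoint time intervals, and use the orthogonality of these projections.

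Several ideas come from elsewhere. Thresholding is borrowed from Donoho and Johnstone \cite{DJ}, and the adaptive partitions from Birman and Solomyak \cite{BS}. For $k=j=d=1$ the exponent is $2/3$, as one expects from the work of Ferrari and Spohn \cite{FS} on Brownian motion above a curved barrier. For $j=k$, our formula is related to the small deviation estimates of Lifshits et al.\ \cite{LLS} for Riemann--Liouville processes in $L^q$ spaces of fractal measures. For $j<k$ the control cost is not a relative entropy, and that connection is lost.

Section~\ref{sec:tools} develops the multiscale tools. Section~\ref{sec:MFC} formulates the control problems and proves \eqref{eq:intro}. Section~\ref{sec:rates} computes the rate in special cases and gives examples. Auxiliary results are proved in Appendix~\ref{appendix}.

\medskip
\noindent{\bf Notations.}\quad The letters $c,C$ denote positive constants that do not depend on $N$ and may change from line to line. We also use the following symbols.
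\begin{center}
\begin{tabular}{l l}
$\eps$ & $1/N$\\
$x_N\asymp y_N$ & $cy_N\le x_N\le Cy_N$ for all large $N$\\
$\|\zeta\|_p$, $\Law(\zeta)$ & $L^p(\Omega)$ norm and law of a random variable\\
$Z^{(l)}$ & Pathwise time derivative of order $l$\\
$\Pc_2$ ($\Pc_\infty$) & Laws with finite second moment (all moments)\\
$\mathbf z=(z^1,\dots,z^N)$ & A configuration of $N$ agents\\
$\bar z$, $\emp(\mathbf z)$ & $\frac1N\sum_iz^i$ and $\frac1N\sum_i\delta_{z^i}$\\
$\langle\mathbf z,\mathbf y\rangle_N$, $|\mathbf z|_N$ & $\frac1N\sum_i\langle z^i,y^i\rangle$ and the induced norm\\
$\|\mathbf z\|^2$ & $\E\int_0^T|\mathbf z_t|_N^2\,\d t$
\end{tabular}
\end{center}

\section{Causal Smoothing and Dyadic Counting}\label{sec:tools}

The results of this section do not involve a control problem. We fix $T>0$ and a filtered probability space with the usual conditions.

\subsection{Adapted smoothing with a deterministic error bound}

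For $\gamma\in\{\frac12,1,\frac32,\dots\}$, let $\ug$ be the largest integer strictly below $\gamma$. Denote by $\Cs^\gamma$ the set of adapted finite-dimensional processes $Z$ with $C^{\ug}$ paths such that, for every $p<\infty$,
\begin{align}\label{eq:norm}
\sup_t\sum_{l\le\ug}\|Z^{(l)}_t\|_p+\sup_{s\ne t}\frac{\|Z^{(\ug)}_t-Z^{(\ug)}_s\|_p}{|t-s|^{\gamma-\ug}}<\infty .
\end{align}
A family is \emph{bounded in} $\Cs^\gamma$ if each of these norms is bounded on it. Products of bounded families are bounded, by H\"older's inequality. Lipschitz maps preserve boundedness in $\Cs^{1/2}$.

A \emph{mesh} is a smooth function $h:[0,T]\to(0,T]$ with $|h^{(l)}|\le c_lh^{1-l}$ for all $l\ge1$. Here $(c_l)$ is a universal sequence, fixed in the proof of Lemma~\ref{lem:count}. Constants in $(0,T]$ are meshes.

\begin{theorem}[Causal smoothing]\label{thm:smooth}
Let $Z\in\Cs^\gamma$ and let $h$ be a mesh. There is an adapted process $\Sm_hZ$ with $C^\infty$ paths, given by a deterministic functional of the path of $Z$, such that
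\begin{itemize}
\item[{\rm(i)}] almost surely, $|\Sm_hZ_t-Z_t|\le h(t)^\gamma$ for all $t\in[0,T]$;
\item[{\rm(ii)}] $\|(\Sm_hZ)^{(l)}_t\|_p\le C_{l,p}\,(1+h(t)^{\gamma-l})$ for all $t$, $l\ge0$ and $p<\infty$.
\end{itemize}
The constants do not depend on $h$, and are uniform over bounded families in $\Cs^\gamma$.
\end{theorem}

\begin{remark}
For a Brownian motion $Z$, the theorem says that a pursuer who controls only the $k$-th derivative of its position can stay in a fixed tube around $Z$ with finite expected energy. For $k=1$, adapted pursuit in a tube is studied by Lifshits and Setterqvist \cite{LS}.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Let $P_t$ be the Taylor polynomial of $Z$ of degree $\ug$ at $t$, and extend $Z$ to $[-T,0]$ by $P_0$. Then $\|Z_s-P_t(s)\|_p\le C|t-s|^\gamma$. Choose $\varphi\in C_c^\infty(0,1)$ with $\int\varphi=1$ and $\int u^l\varphi(u)\d u=0$ for $1\le l\le\ug$. For $n\ge0$, put
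\[
r_n(t)=2^{-n}h(t),\qquad K_n(t,s)=\frac1{r_n(t)}\varphi\Big(\frac{t-s}{r_n(t)}\Big),\qquad Z^n_t=\int K_n(t,s)Z_s\,\d s .
\]
The process $Z^n$ is smooth and adapted, and $Z^n\to Z$ uniformly on each path. The kernel $\pa_t^lK_n(t,\cdot)$ is supported in $[t-r_n,t]$ and bounded by $Cr_n^{-1-l}$, because $|r_n^{(l)}|\le c_lr_n^{1-l}$. Moreover, $K_n$ reproduces polynomials of degree at most $\ug$. Therefore
\begin{align}\label{eq:moll}
\big\|(Z^n)_t^{(l)}-P_t^{(l)}(t)\big\|_p=\Big\|\int\pa_t^lK_n(t,s)\,(Z_s-P_t(s))\,\d s\Big\|_p\le Cr_n(t)^{\gamma-l},
\end{align}
where $P_t^{(l)}(t)$ equals $Z_t^{(l)}$ for $l\le\ug$ and zero otherwise. In particular $Z^0$ satisfies the bound in (ii), and $D_n:=Z^{n+1}-Z^n$ satisfies $\|D_n^{(l)}\|_p\le Cr_n^{\gamma-l}$.

Let $\Psi$ be a smooth map with $\Psi(x)=0$ for $|x|\le1$, $\Psi(x)=x$ for $|x|\ge2$, and $|\Psi(x)-x|\le2$ everywhere. Set $\vartheta_n=c_02^{-n/4}h^\gamma$, where $2c_0\sum_{n\ge0}2^{-n/4}=1$. Define
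\[
d_n=D_n/\vartheta_n,\qquad T_n=\vartheta_n\Psi(d_n),\qquad \Sm_hZ=Z^0+\sum_{n\ge0}T_n .
\]
Since $Z=Z^0+\sum_nD_n$ and $|T_n-D_n|\le2\vartheta_n$, the series converges uniformly and (i) holds.

As $\gamma\ge\frac12$, the Leibniz rule gives $\|d_n^{(l)}\|_p\le C2^{-n/4}r_n^{-l}$. The derivatives of $\Psi$ are bounded and vanish on the unit ball, so
\[
|T_n^{(l)}|\le C\vartheta_nr_n^{-l}\Big(1+\sum_{i\le l}r_n^i|d_n^{(i)}|\Big)^{l+1}\mathbf 1_{\{|d_n|\ge1\}} .
\]
The indicator is at most $|d_n|^{4l+4}$, whose norm in every $L^p$ is $O(2^{-n(l+1)})$. By H\"older's inequality, $\|T_n^{(l)}(t)\|_p\le C2^{-n}h(t)^{\gamma-l}$. Hence $\sum_n\int_0^T|T_n^{(l)}|\d t<\infty$ almost surely for all $l$. The series therefore converges almost surely in every $C^l$, and (ii) follows by summation.
\end{proof}

\subsection{The counting function of a Radon measure}

Fix exponents $0\le\omega<\theta$ and a finite nonnegative measure $\nu$ on $(0,T]$. A \emph{dyadic interval} of generation $n\ge0$ is a set $Q=(iT2^{-n},(i+1)T2^{-n}]$ with $0\le i<2^n$.

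\begin{definition}\label{def:count}
For $\tau>0$, a dyadic interval $Q$ is $\tau$-heavy if $|Q|^\theta\nu(Q)\ge\tau$. We set
\[
\Lambda(\tau):=1+\sum_{Q\ \tau\text{\rm-heavy}}|Q|^{-\omega},\qquad q:=\frac{\omega+1}{\theta+1}\in(0,1).
\]
\end{definition}

There are finitely many heavy intervals, and every dyadic interval that contains a heavy one is heavy. If $\nu\ne0$, then $\Lambda(\tau)\to\infty$ as $\tau\to0$, because infinitely many dyadic intervals have positive mass.

\begin{lemma}\label{lem:count}
There is $C=C(\omega,\theta,T)$ such that, for every $\tau>0$,
\begin{itemize}
\item[{\rm(i)}] $\Lambda(\lambda\tau)\le C\lambda^{-q}\Lambda(\tau)$ for all $\lambda\in(0,1]$;
\item[{\rm(ii)}] some mesh $h$ satisfies $\int_0^Th^{-\omega-1}\d t+\tau^{-1}\int h^{\theta-\omega}\d\nu\le C\Lambda(\tau)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\mathcal Q$ be the family of maximal dyadic intervals that are not $\tau$-heavy. It is a finite partition of $(0,T]$. Each member is either $(0,T]$ or a half of a heavy interval, so $\sum_{R\in\mathcal Q}|R|^{-\omega}\le C\Lambda(\tau)$.

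(i) A $\lambda\tau$-heavy interval is either $\tau$-heavy or contained in some $R\in\mathcal Q$. Since $|R|^\theta\nu(R)<\tau$, at most $\min(2^i,2^{-i\theta}/\lambda)$ subintervals of $R$ of length $2^{-i}|R|$ are $\lambda\tau$-heavy. As $\theta>\omega$, we have $\sum_{i\ge0}2^{i\omega}\min(2^i,2^{-i\theta}/\lambda)\le C\lambda^{-q}$. Summing over $R$ gives (i).

(ii) Let $h_*(t)$ be the distance in $\R^2$ from $(t,0)$ to $\bigcup_{R\in\mathcal Q}\overline R\times\{|R|\}$. By \cite[Chapter VI, Theorem 2]{Ste}, the distance to a closed set is comparable, off that set, to a smooth function whose derivatives of order $l$ are $O(\mathrm{dist}^{1-l})$. The constants do not depend on the set. We thus obtain a mesh with $ch_*\le h\le h_*$, for a universal sequence $(c_l)$. Since $h\le|R|$ on $R$,
\[
\tau^{-1}\int h^{\theta-\omega}\d\nu\le\tau^{-1}\sum_{R\in\mathcal Q}|R|^{\theta-\omega}\nu(R)\le\sum_{R\in\mathcal Q}|R|^{-\omega}\le C\Lambda(\tau).
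\]
Next, let $r=T2^{-n}$ with $n\ge1$. If $h_*(t)\le r$, then $t$ is within distance $r$ of some $R\in\mathcal Q$ with $|R|\le r$, and hence of a heavy interval of length $2r$. The measure of $\{h_*\le r\}$ is therefore at most $4r$ times the number of heavy intervals of length $2r$. Splitting $[0,T]$ into the sets $\{r/2<h_*\le r\}$ and $\{h_*>T/2\}$ bounds the first integral.
\end{proof}

The next lemma, proved in Appendix~\ref{appendix}, replaces a nested family by a disjoint one.

\begin{lemma}\label{lem:select}
Every finite family $\mathcal D$ of dyadic intervals has a subfamily $\mathcal D'$ with
\[
\sum_{Q\in\mathcal D}|Q|^{-\omega}\le2\sum_{Q\in\mathcal D'}|Q|^{-\omega}
\]
such that one can choose a half of each $Q\in\mathcal D'$, the chosen halves being pairwise disjoint.
\end{lemma}

\section{Constrained MFC Problems and Finite Populations}\label{sec:MFC}

In this section we state and prove the main result. We begin with the estimates on empirical measures that the proof requires.

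\subsection{Regular functions of probability measures}

\begin{definition}\label{def:regular}
A function $\varphi(\mu,z)$ of $\mu\in\Pc_\infty$ and of a {\rm(}possibly absent{\rm)} Euclidean variable $z$ is regular if it has the following two properties.
\begin{itemize}
\item[{\rm(i)}] It can be differentiated any number of times in the Euclidean variables and in $\mu$. Derivatives in $\mu$ are linear functional derivatives $\delta/\delta\mu$, and each adds a Euclidean variable.
\item[{\rm(ii)}] For each resulting function $\psi(\mu,y)$, including $\varphi$, there is $p$ such that $\psi$ is jointly continuous for the $p$-Wasserstein distance and $|\psi(\mu,y)|\le C(1+|y|^p+\int|x|^p\mu(\d x))$.
\end{itemize}
\end{definition}

We write $\pa\varphi(\mu)(x)=\nabla_x\frac{\delta\varphi}{\delta\mu}(\mu,x)$ for the L-derivative. Regular functions are stable under sums, products, differentiation, and integration of a Euclidean variable against $\mu$. They include multi-body interaction energies and the functions $\int f(x,\int g\,\d\mu)\mu(\d x)$, if the ingredients are smooth with derivatives of polynomial growth. The next two lemmas are proved in Appendix~\ref{appendix}. Estimates like the first are known, see \cite{CST,JT}.

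\begin{lemma}\label{lem:static}
Let $\varphi$ be regular, and let $\mu^N$ be the empirical measure of $N$ independent samples from $\mu\in\Pc_\infty$. Then
\[
\|\varphi(\mu^N)-\varphi(\mu)\|_p\le C_p\sqrt\eps,\qquad|\E[\varphi(\mu^N)]-\varphi(\mu)|\le C\eps .
\]
The constants depend only on $p$, the bounds for $\varphi$ and the moments of $\mu$.
\end{lemma}

\begin{lemma}\label{lem:dynamic}
Let $S$ be adapted with $C^n$ paths and $\d S^{(n)}_t=b_t\d t+\Sigma\,\d W_t$, where $W$ is a Brownian motion and $\Sigma$ a constant matrix. Assume that $S_t,\dots,S_t^{(n)},b_t$ are bounded in every $L^p$, uniformly in $t$. Let $\gamma=n+\frac12$, or $\gamma=n+1$ if $\Sigma=0$. For independent copies $(S^i,b^i,W^i)$ and a regular $\varphi$, set $Z_t=\varphi(\emp(\mathbf S_t))-\varphi(\Law(S_t))$. Then $t\mapsto\pa\varphi(\Law(S_t))(S_t)$ belongs to $\Cs^\gamma$, the family $\sqrt NZ$ is bounded in $\Cs^\gamma$, and
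\begin{align}\label{eq:dZ}
\d Z_t^{(n)}=b_t^N\d t+\frac1N\sum_{i=1}^N\big\langle\pa\varphi(\emp(\mathbf S_t))(S^i_t),\Sigma\,\d W^i_t\big\rangle,\qquad\sup_t\|b^N_t\|_p\le C_p\sqrt\eps .
\end{align}
\end{lemma}

\subsection{Formulation of the two problems}

Let $W$ be a Brownian motion and $\kappa$ an independent initial state. A control $\alpha$ is a square-integrable process with values in a Euclidean space, progressively measurable for the augmented filtration generated by $(\kappa,W)$. For constant matrices of compatible sizes, the state and the output are
\begin{align}\label{eq:state}
\d X_t=\big(AX_t+A_1\E[X_t]+B\alpha_t+B_1\E[\alpha_t]\big)\d t+\sigma\,\d W_t,\quad X_0=\kappa,\qquad O_t=HX_t .
\end{align}
With $I=\{1,\dots,m\}$, the constrained MFC problem is
\begin{align}\label{eq:MFC}
\begin{cases}
\displaystyle\text{minimize }J(\alpha):=\int_0^TF(t,\Law(X_t,\alpha_t))\,\d t+G(\Law(X_T));\\[0.8em]
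\text{subject to }\Phi^a(\Law(O_t))\ge\ell^a(t),\quad\forall t\in[0,T],\ a\in I .
\end{cases}
\end{align}
Its value is denoted by $V$. In the notation of \cite{BWY}, $F(t,\rho)=\int f(t,x,\rho,u)\rho(\d x,\d u)$.

For the finite population, take independent copies $(\kappa^i,W^i)_{i\le N}$, and let $(\F^N_t)$ be the augmented filtration that they generate together. A control $\ba=(\alpha^1,\dots,\alpha^N)$ is square-integrable and $(\F_t^N)$-progressively measurable. The states solve
\[
\d X^i_t=\big(AX^i_t+A_1\bar X_t+B\alpha^i_t+B_1\bar\alpha_t\big)\d t+\sigma\,\d W^i_t,\quad X^i_0=\kappa^i,\qquad O^i_t=HX^i_t .
\]
We denote by $V_N$ the value of
\begin{align}\label{eq:NP}
\begin{cases}
\displaystyle\text{minimize }J_N(\ba):=\E\Big[\int_0^TF(t,\emp(\bX_t,\ba_t))\,\d t+G(\emp(\bX_T))\Big];\\[0.8em]
\text{subject to }\xi^a_t:=\Phi^a(\emp(\bO_t))-\ell^a(t)\ge0,\quad\forall t\in[0,T],\ a\in I,\ \text{almost surely}.
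\end{cases}
\end{align}

The following hypotheses are in force for the rest of the section.

\begin{ass}\label{ass1}
\begin{itemize}
\item[{\rm(A1)}] There is $k\ge1$ such that $HA^lB$, $HA^lB_1$ and $HA^lA_1$ vanish for $0\le l<k-1$, while $HA^{k-1}B$ and $HA^{k-1}(B+B_1)$ are surjective.
\item[{\rm(A2)}] Either there is $j\in\{1,\dots,k\}$ such that $HA^l\sigma=0$ for $l<j-1$ and $HA^{j-1}\sigma$ is surjective, or $HA^l\sigma=0$ for all $l<k$. In the second case we write $j>k$.
\item[{\rm(A3)}] The functions $F(t,\cdot)$, $G$, $\Phi^a$ are {\rm L}-differentiable on $\Pc_2$, with derivatives that are Lipschitz in the point and in the measure {\rm(}for the $2$-Wasserstein distance{\rm)}. They are regular on $\Pc_\infty$. All bounds are uniform in $t$. The functions $F$, $\pa F$, $\ell^a$ are continuous in $t$, and $\kappa$ has moments of all orders.
\item[{\rm(A4)}] For some $c_*>0$, the maps $(X,\alpha)\mapsto F(t,\Law(X,\alpha))-c_*\E|\alpha|^2$, $X\mapsto G(\Law(X))$ and $O\mapsto-\Phi^a(\Law(O))$ are convex on the $L^2$ space of an atomless probability space.
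\item[{\rm(A5)}] For each $t$ there is a point $o$ with $\Phi^a(\delta_o)>\ell^a(t)$ for all $a$. There is $\eta_0>0$ such that $\Phi^a(\mu)\ge\ell^a(0)+\eta_0$ for all $a$ and all $\mu\in\Pc_2$ carried by the support of $\Law(H\kappa)$.
\end{itemize}
\end{ass}

\begin{remark}
For a scalar output and $A_1=0$, $B_1=0$, conditions {\rm(A1)}--{\rm(A2)} say only that the control influences the output. Lower bounds on a mean and upper bounds on a variance satisfy {\rm(A3)}--{\rm(A4)}. The second part of {\rm(A5)} excludes a violation at time zero, which no control could repair. For a deterministic initial output it reduces to strict feasibility at time zero.
\end{remark}

By (A5), the concavity of $o\mapsto\Phi^a(\delta_o)$ and a partition of unity, there are a smooth curve $o^*$ and $\eta_*>0$ such that, for all $a$ and $t$,
\begin{align}\label{eq:safe}
\Phi^a(\mu)\ge\ell^a(t)+\eta_*\quad\text{whenever $\mu$ is carried by }\{o:|o-o^*(t)|\le\eta_*\}.
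\end{align}

\subsection{The multiplier and the Lagrangian of the finite population}

Put $K(t)=e^{tA}B$ and $K_1(t)=e^{t(A+A_1)}(B+B_1)-K(t)$. A change $\beta$ of the control changes the state \eqref{eq:state} by $K*\beta+K_1*\E[\beta]$, where $K*\beta(t)=\int_0^tK(t-s)\beta_s\d s$. We write $\pa F=(\pa_xF,\pa_uF)$ for the state and control components. The next lemma is proved in Appendix~\ref{appendix}.

\begin{lemma}[Multiplier]\label{lem:multiplier}
Problem \eqref{eq:MFC} has a unique optimal control $\wh\alpha$, with state $\wh X$ and output $\wh O$. Set
\[
\wh\rho_t=\Law(\wh X_t,\wh\alpha_t),\qquad\wh\xi^a_t=\Phi^a(\Law(\wh O_t))-\ell^a(t),\qquad\Gamma^a_t=\pa\Phi^a(\Law(\wh O_t))(\wh O_t).
\]
There are finite nonnegative measures $\nu^a$, supported on the compact sets $\{\wh\xi^a=0\}\subset(0,T]$, such that
\begin{align}\label{eq:SMP}
\pa_uF(t,\wh\rho_t)(\wh X_t,\wh\alpha_t)+\E\Big[\int_{(t,T]}K(s-t)^\top\Pi(\d s)\Big|\F_t\Big]+\E\Big[\int_{(t,T]}K_1(s-t)^\top\Pi(\d s)\Big]=0
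\end{align}
almost everywhere, where
\[
\Pi(\d s):=\pa_xF(s,\wh\rho_s)(\wh X_s,\wh\alpha_s)\,\d s+\pa G(\Law(\wh X_T))(\wh X_T)\,\delta_T(\d s)-\sum_{a\in I}H^\top\Gamma^a_s\,\nu^a(\d s).
\]
Moreover, for a suitable version, $\sup_t\|(\wh X_t,\wh\alpha_t)\|_p<\infty$ for all $p<\infty$.
\end{lemma}

Identity \eqref{eq:SMP} is the normal form of the minimum condition in \cite{BWY}, with the linear adjoint equation solved explicitly. We fix any such multipliers and set $\nu:=\sum_{a\in I}\nu^a$. From now on we also impose the following constraint qualification.

\begin{ass}\label{ass2}
For every $t$, the random vectors $\Gamma^a_t$ with $\wh\xi^a_t=0$ are linearly independent in $L^2$.
\end{ass}

For one constraint this is automatic. Indeed, if $\Gamma^1_t=0$, then $\wh O_t$ maximizes a concave function, and (A5) gives $\wh\xi^1_t>0$.

Let $(\wh X^i,\wh\alpha^i,\wh O^i,\Gamma^{a,i},\Pi^i)$ be the independent copies built from $(\kappa^i,W^i)$. Define
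\[
\gamma:=\begin{cases}j-\frac12,&j\le k,\\ k,&j>k,\end{cases}\qquad Z^a_t:=\Phi^a(\emp(\wh\bO_t))-\Phi^a(\Law(\wh O_t)),\qquad Z=(Z^a)_{a\in I}.
\]
By (A1)--(A2), $\wh O^{(l)}=HA^l\wh X$ for $l\le\ug$. Lemma~\ref{lem:dynamic} thus applies to $S=\wh O$, with $n=\ug$ and $\Sigma=HA^{\ug}\sigma$. It shows that
\begin{align}\label{eq:reg}
\wh O,\ \Gamma^a\in\Cs^\gamma,\qquad\text{and}\qquad\sqrt NZ\text{ is bounded in }\Cs^\gamma .
\end{align}
To each control $\ba$ of the finite population we associate
\[
\bb=\ba-\wh\ba,\qquad\mathbf x=\bX-\wh\bX,\qquad\bw=\bO-\wh\bO,\qquad\Rc(\ba)=\sum_{a\in I}\int\E[\xi^a_t]\,\nu^a(\d t).
\]

\begin{lemma}\label{lem:shift}
For every control $\ba$, the paths of $\bw$ lie in $W^{k,2}$, with $(w^i)^{(l)}=HA^lx^i$ for $l<k$, and
\[
\E\big[\sup_t|\mathbf x_t|_N^2\big]+\|\bw^{(k)}\|^2\le C(\|\bb\|^2+\eps).
\]
Conversely, let $\bw$ be adapted with $C^k$ paths, $\bw^{(l)}_0=0$ for $l<k$, and $\|\bw^{(k)}\|<\infty$. Then $\bw$ is produced by a control with $\|\bb\|^2\le C(\|\bw^{(k)}\|^2+\eps)$.
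\end{lemma}

\begin{proof}
Set $\mathsf r_t=\frac1N\sum_i\{A_1(\wh X^i_t-\E\wh X_t)+B_1(\wh\alpha^i_t-\E\wh\alpha_t)\}$. This vector is centered, and $\|\mathsf r_t\|_2\le C\sqrt\eps$. We have
\begin{align}\label{eq:x}
\dot x^i=Ax^i+A_1\bar x+B\beta^i+B_1\bar\beta+\mathsf r,\qquad x^i_0=0 .
\end{align}
By (A1), $(w^i)^{(l)}=HA^lx^i$ for $l<k$, and
\[
(w^i)^{(k)}=HA^{k-1}(Ax^i+A_1\bar x+\mathsf r)+HA^{k-1}B(\beta^i-\bar\beta)+HA^{k-1}(B+B_1)\bar\beta .
\]
Gronwall's inequality gives the first assertion. The last two terms define a linear map of $\bb$. By (A1), it has a right inverse whose norm for $|\cdot|_N$ is bounded in $N$. Given $\bw$, use this inverse to express $\bb$ in terms of $(\bw^{(k)},\mathbf x,\mathsf r)$, and solve the resulting linear equation \eqref{eq:x}. Gronwall's inequality gives the second assertion.
\end{proof}

\begin{lemma}[Expansion of the Lagrangian]\label{lem:expand}
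For every control $\ba$, feasible or not,
\begin{gather}
c\|\bb\|^2-C\eps\ \le\ J_N(\ba)-V-\Rc(\ba)\ \le\ C(\|\bb\|^2+\eps),\label{eq:expand}\\
\E\big|\xi^a_t-\wh\xi^a_t-Z^a_t-\langle\bG^a_t,\bw_t\rangle_N\big|\le C(\|\bb\|^2+\eps),\quad\forall t\in[0,T],\ a\in I.\label{eq:linear}
\end{gather}
\end{lemma}

\begin{proof}
Regard $J_N-\Rc$ as a function of the pair $(\bX,\ba)$, and expand it at $(\wh\bX,\wh\ba)$. By Lemma~\ref{lem:static} and the support property of $\nu^a$, its value there is $V+O(\eps)$. By (A3), (A4) and Lemma~\ref{lem:shift}, the remainder after the linear term lies between $c_*\|\bb\|^2$ and $C(\|\bb\|^2+\eps)$.

The linear term involves L-derivatives at empirical measures. Apply the second estimate of Lemma~\ref{lem:static} to the regular function $\rho\mapsto\int|\pa F(t,\rho)-\pa F(t,\wh\rho_t)|^2\d\rho$, which vanishes at $\wh\rho_t$, and argue likewise for $G$ and $\Phi^a$. This shows that replacing the empirical measures by the limit laws costs at most $C\sqrt\eps(\|\bb\|+\sqrt\eps)$. The same argument proves \eqref{eq:linear}. After the replacement, the linear term is
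\begin{align}\label{eq:lin}
\frac1N\sum_{i=1}^N\E\Big[\int_0^T\langle\pa_uF(t,\wh\rho_t)(\wh X^i_t,\wh\alpha^i_t),\beta^i_t\rangle\,\d t+\int\langle x^i_t,\Pi^i(\d t)\rangle\Big].
\end{align}
By \eqref{eq:x}, $x^i=K*\beta^i+K_1*\bar\beta+\mathsf x$, where $\mathsf x_t=\int_0^te^{(t-s)(A+A_1)}\mathsf r_s\d s$ is centered. By independence, \eqref{eq:SMP} for the $i$-th copy remains true with conditioning on $\F^N_t$. Hence \eqref{eq:lin} equals
\[
\E\int\big\langle K_1*\bar\beta(t)+\mathsf x_t,\ (\bar\Pi-\E[\Pi])(\d t)\big\rangle .
\]
The $\Pi^i$ are independent, and their densities with respect to $\d t+\delta_T+\nu$ are bounded in $L^2$. The last display is therefore at most $C\sqrt\eps(\|\bb\|+\sqrt\eps)$ in absolute value. Young's inequality yields \eqref{eq:expand}.
\end{proof}

\subsection{The sharp rate of convergence}

When $j\le k$, let $\Lambda$ be the counting function of $\nu$ in Definition~\ref{def:count}, with
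\begin{align}\label{eq:exponents}
\omega=2(k-j),\qquad\theta=2k-j-\tfrac12=\omega+\gamma .
\end{align}

\begin{theorem}[Sharp finite-population rate]\label{thm:main}
Let Assumptions~\ref{ass1} and \ref{ass2} hold. For all large $N$, problem \eqref{eq:NP} is feasible and has a unique optimal control $\ba^N$. Moreover:
\begin{itemize}
\item[{\rm(i)}] if $j\le k$ and $\nu\ne0$, then
\[
V_N-V\ \asymp\ \frac1N\sum_{i=1}^N\E\int_0^T|\alpha^{N,i}_t-\wh\alpha^i_t|^2\d t\ \asymp\ \frac{\Lambda(N^{-1/2})}{N};
\]
\item[{\rm(ii)}] if $j>k$ or $\nu=0$, then $|V_N-V|+\|\ba^N-\wh\ba\|^2\le C/N$.
\end{itemize}
\end{theorem}

\begin{remark}
The formula has a simple reading. During an interval $Q$ of length $r$, the noise moves the aggregate by about $\sqrt\eps\,r^{j-1/2}$. Keeping a safety margin of this size costs $\sqrt\eps\,r^{j-1/2}\nu(Q)$, while cancelling the movement through $k$ integrations costs $\eps r^{-2(k-j)}$. The heavy intervals are those on which cancelling is cheaper.
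\end{remark}

We prove the two bounds separately.

\begin{prop}[Upper bound]\label{prop:upper}
There are $C$ and $N_0$ such that, for every $N\ge N_0$ and every mesh $h$, some feasible control satisfies
\begin{align}\label{eq:upper}
J_N(\ba)-V\le C\Big(\eps+\eps\int_0^Th^{2\gamma-2k}\d t+\sqrt\eps\int h^\gamma\d\nu\Big).
\end{align}
\end{prop}

\begin{proof}
We shift the outputs twice. The first shift handles the linearized constraints, and the second removes all remaining violations.

\emph{Step 1: choices independent of $N$ and $h$.} By Assumption~\ref{ass2} and compactness, there is $\eta\in(0,\eta_0/6]$ such that, for each $t$, the $\Gamma^a_t$ with $\wh\xi^a_t\le5\eta$ are linearly independent. Choose smooth functions $\chi_a:[0,T]\to[0,1]$, equal to $1$ on $\{\wh\xi^a\le4\eta\}$ and to $0$ on $\{\wh\xi^a\ge5\eta\}$. They all vanish on some interval $[0,t_0]$ with $t_0>0$. Choose also smooth $\zeta^a$ with $0\le\zeta^a-\max(\wh\xi^a-3\eta,\eta)\le\eta$. Then
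\begin{align}\label{eq:zeta}
\zeta^a\ge\eta,\qquad\wh\xi^a\ge\zeta^a+2\eta\ \text{ on }\{\chi_a<1\},\qquad Z^a_0+\zeta^a_0\ge0\ \text{ a.s.},
\end{align}
where the last property follows from (A5).

For a small constant mesh $h_0$, define the smooth processes $e^a=\Sm_{h_0}\Gamma^a$ for $a\in I$, and $e^0=o^*-\Sm_{h_0}\wh O$. Their derivatives of all orders are bounded in every $L^p$. Let $\be^a$ denote the configuration of their independent copies. With $\chi=\mathrm{diag}(\chi_a)$, define the deterministic $m\times m$ matrices
\[
M_{ab}(t)=\E\langle\Gamma^a_t,e^b_t\rangle,\qquad\wt M=\chi M\chi+\mathrm{Id}-\chi^2 .
\]
As $h_0\to0$, $\wt M$ converges uniformly to the matrix of the quadratic form
\[
x\mapsto\Big\|\sum_a\chi_ax_a\Gamma^a_t\Big\|_2^2+\sum_a(1-\chi_a^2)x_a^2 .
\]
This form is continuous in $t$, and positive definite by the choice of $\eta$. Fix $h_0$ so small that $\wt M$ is invertible on $[0,T]$ and $h_0^\gamma\le\eta_*$. Then $\wt M^{-1}\in\Cs^\gamma$ by \eqref{eq:reg}. Furthermore, \eqref{eq:safe} and Theorem~\ref{thm:smooth}-(i) give, almost surely,
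\begin{align}\label{eq:safeN}
\Phi^a(\emp(\wh\bO_t+\be^0_t))-\ell^a(t)\ge\eta_*,\quad\forall t\in[0,T],\ a\in I .
\end{align}
Finally, choose a smooth $g:[0,T]\to\R^m$ such that every component of $\wt Mg$ is at least $\sup_t|\wt M(t)|$. A smooth approximation of a large multiple of $\wt M^{-1}(1,\dots,1)^\top$ will do.

\emph{Step 2: the first shift.} Define
\[
y=\sqrt\eps\,\Sm_h\big(-\sqrt N\wt M^{-1}Z\big)+\sqrt\eps\,h^\gamma g,\qquad\wt\bw=\sum_{a\in I}\chi_ay_a\be^a .
\]
By Theorem~\ref{thm:smooth}, \eqref{eq:reg} and $\gamma\le k$,
\begin{align}\label{eq:y}
0\le(Z+\wt My)_a\le C\sqrt\eps\,h^\gamma,\qquad\|y^{(l)}_t\|_p\le C\sqrt\eps\,h(t)^{\gamma-k}\quad(0\le l\le k).
\end{align}
Also $|\chi y|\le Cz$, where $z:=(\sum_a\chi_a)(|Z|+\sqrt\eps)$. Put
\[
\wt\xi^a_t=\Phi^a(\emp(\wh\bO_t+\wt\bw_t))-\ell^a(t),\qquad M^N_{ab}(t)=\frac1N\sum_i\big\langle\pa\Phi^a(\emp(\wh\bO_t))(\wh O^i_t),e^{b,i}_t\big\rangle .
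\]
Taylor's formula and (A3) give
\begin{align}\label{eq:taylor}
\big|\wt\xi^a-\wh\xi^a-Z^a-(M\chi y)_a\big|\le C\Big(|M^N-M|\,z+z^2\sum_{b\in I}|\be^b|_N^2\Big).
\end{align}
Where $\chi_a=1$, we have $(M\chi y)_a=(\wt My)_a$, so \eqref{eq:y} applies. Where $\chi_a<1$, we have $|(M\chi y)_a|\le\eta+Cz^2$, and $\wh\xi^a+Z^a\ge2\eta-(Z^a+\zeta^a)^-$ by \eqref{eq:zeta}. Consequently, for a large constant $C_0$, the process
\[
U:=C_0\Big(|M^N-M|\,z+z^2+z^2\sum_{b\in I}|\be^b|_N^2\Big)+\sum_{a\in I}(Z^a+\zeta^a)^-
\]
satisfies, almost surely and for all $a$,
\begin{align}\label{eq:U}
\wt\xi^a_t\ge\eta\mathbf 1_{\{t\le t_0\}}-U_t\ \text{ on }[0,T],\qquad\wt\xi^a_t\le C\sqrt\eps\,h(t)^\gamma+U_t\ \text{ on }\{\wh\xi^a=0\}.
\end{align}
By \eqref{eq:zeta}, $U_0=0$. We claim that $NU$ is bounded in $\Cs^{1/2}$. Indeed, $\sqrt Nz$ and $|\be^b|_N^2$ are bounded in $\Cs^{1/2}$. So is $\sqrt N(M^N-M)$, by Lemma~\ref{lem:dynamic} with $n=0$ and $S=(\wh O,e^b)$. The term $(Z^a_t+\zeta^a_t)^-$ is at most $|Z_t|^2/\eta$, and vanishes unless $|Z_t|\ge\eta$. Its increment between $s$ and $t$ is therefore at most $C(|Z_t-Z_s|+|t-s|)(|Z_t|^2+|Z_s|^2)$. This proves the claim.

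\emph{Step 3: the second shift.} Let $\psi\ge0$ be smooth, with $\psi(x)=0$ for $x\le\frac12$ and $\psi(x)=x$ for $x\ge1$. Apply Theorem~\ref{thm:smooth} with regularity index $\frac12$ and the constant mesh $h_1=\min(T,1/16)$, for which the error is at most $\frac14$. Set
\[
R=\eps\,\psi\Big(\Sm_{h_1}\big(NU+2\min(1,\cdot/t_0)\big)\Big),\qquad\lambda=\frac{R}{R+\eta_*}\in[0,1).
\]
Then $\|\lambda^{(l)}_t\|_p\le C\eps$ for $l\le k$. Since $U_0=0$, each path of $\lambda$ vanishes near time zero. For $t\ge t_0$ the argument of $\psi$ is at least $NU_t+\frac74$, so $R_t\ge U_t$. For $t\le t_0$, the inequality $\psi(x)\ge x-1$ gives $R_t\ge U_t-2\eps$. If $2\eps\le\eta$, it follows from \eqref{eq:U} that $\wt\xi^a\ge-R$ on $[0,T]$.

Now put $\bw=(1-\lambda)\wt\bw+\lambda\be^0$. Its paths are smooth and vanish near time zero. By \eqref{eq:y} and the Leibniz rule,
\[
\E|\bw^{(k)}_t|_N^2\le C\eps\,h(t)^{2\gamma-2k}.
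\]
Let $\ba$ be the control given by Lemma~\ref{lem:shift}. Concavity and \eqref{eq:safeN} yield
\[
\xi^a\ge(1-\lambda)\wt\xi^a+\lambda\eta_*\ge-(1-\lambda)R+\lambda\eta_*=0,
\]
so $\ba$ is feasible. Since $\bw-\wt\bw=\lambda(\be^0-\wt\bw)$, (A3) and H\"older's inequality give $\E|\xi^a_t-\wt\xi^a_t|\le C\eps$. By \eqref{eq:U}, we then have $\Rc(\ba)\le C(\eps+\sqrt\eps\int h^\gamma\d\nu)$. Lemma~\ref{lem:shift} and \eqref{eq:expand} give \eqref{eq:upper}.
\end{proof}

\begin{prop}[Lower bound]\label{prop:lower}
Let $j\le k$. There are $C$ and $N_0$ such that, for $N\ge N_0$, every $\tau\ge\sqrt\eps$ and every feasible control with $\|\bb\|\le N^{-1/4}$,
\begin{align}\label{eq:lower}
\eps\Lambda(\tau)\le C\Big(\eps+\|\bb\|^2+\frac{\sqrt\eps}{\tau}\,\Rc(\ba)\Big).
\end{align}
\end{prop}

\begin{proof}
\emph{Step 1: disjoint observation intervals.} Put $\Sigma=HA^{j-1}\sigma$. By (A2), Assumption~\ref{ass2} and continuity, there is $r_0>0$ such that $\E|\Sigma^\top\Gamma^a_u|^2\ge c$ whenever $u$ is within $2r_0$ of the support of $\nu^a$. We may also assume that $\nu((0,r_0])=0$. We will decrease $r_0$ once more in Step 2. Intervals longer than $r_0$ contribute at most $C$ to $\Lambda(\tau)$.

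If $Q$ is $\tau$-heavy and $|Q|\le r_0$, its left neighbor $Q^-=Q-|Q|$ is again dyadic. Apply Lemma~\ref{lem:select} to the family of these neighbors. We obtain a family $\mathcal H$ of $\tau$-heavy intervals of length at most $r_0$, and pairwise disjoint halves $E_Q$ of $Q^-$ for $Q\in\mathcal H$, such that
\begin{align}\label{eq:sel}
\Lambda(\tau)\le C+2\sum_{Q\in\mathcal H}|Q|^{-\omega}.
\end{align}
For $E_Q=(s,s']$, set $\Delta_Q\zeta=\E[\zeta|\F^N_{s'}]-\E[\zeta|\F^N_s]$. The operators $\Delta_Q$ are mutually orthogonal projections of $L^2$, and each has norm at most $2$ on $L^1$.

In the next two steps we fix $Q\in\mathcal H$, $a\in I$ and $t\in Q\cap\operatorname{supp}\nu^a$. We write $r=|Q|$ and $E_Q=(s,s']$, so that $s'\le t\le s+2r$. Since $Q$ is heavy and $\theta\ge\frac12$, we have $\eps\le Cr$.

\emph{Step 2: the size of the noise.} Let $\mathcal M$ be the martingale in \eqref{eq:dZ} for $Z^a$, where $n=j-1$. Taylor's formula at time $s$ gives
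\[
\E|\Delta_QZ^a_t-Y|\le C\sqrt\eps\,r^j,\qquad\text{where }Y:=\int_s^{s'}\frac{(t-u)^{j-1}}{(j-1)!}\,\d\mathcal M_u .
\]
By Lemma~\ref{lem:static}, $N\,\d\langle\mathcal M\rangle_u/\d u$ is bounded in $L^2$ and has mean $\E|\Sigma^\top\Gamma^a_u|^2+O(\eps)$. For large $N$, we get $\E Y^2\ge c\eps r^{2\gamma}$ and $\E Y^4\le C\eps^2r^{4\gamma}$. H\"older's inequality gives $\E|Y|\ge(\E Y^2)^{3/2}(\E Y^4)^{-1/2}$. As $r^j=r^{\gamma+1/2}$, we conclude for small enough $r_0$ that
\begin{align}\label{eq:signal}
\E|\Delta_QZ^a_t|\ge c\sqrt\eps\,r^\gamma .
\end{align}

\emph{Step 3: what the control can cancel.} Let $\wt\bG^a_u$ be the projection of $\bG^a_u$ onto the $|\cdot|_N$-ball of radius $(1+\sup_u\E|\Gamma^a_u|^2)^{1/2}$. Then
\[
|\bG^a_u-\wt\bG^a_u|_N\le\big||\bG^a_u|_N^2-\E|\Gamma^a_u|^2\big|,
\]
and the right side is $O(\sqrt\eps)$ in $L^2$. Put $v^a_u=\langle\wt\bG^a_u,\bw^{(k)}_u\rangle_N$. This process does not depend on $Q$ or $t$, and $|v^a|\le C|\bw^{(k)}|_N$. Let $\mathbf P=\sum_{l<k}\bw^{(l)}_s(t-s)^l/l!$. Taylor's formula gives
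\begin{align}\label{eq:three}
\langle\bG^a_t,\bw_t\rangle_N=\langle\bG^a_t,\mathbf P\rangle_N+\int_s^t\frac{(t-u)^{k-1}}{(k-1)!}\Big(v^a_u+\langle\bG^a_t-\wt\bG^a_u,\bw^{(k)}_u\rangle_N\Big)\d u .
\end{align}

The vector $\mathbf P$ is $\F^N_s$-measurable, and $\E|\mathbf P|_N^2\le CN^{-1/2}$ by Lemma~\ref{lem:shift}. Given $\F^N_s$, the variables $\Delta_Q\Gamma^{a,i}_t$, $i\le N$, are independent and centered. Since $\Delta_Q$ annihilates the Taylor polynomial of $\Gamma^{a,i}$ at $s$, \eqref{eq:reg} gives $\|\Delta_Q\Gamma^{a,i}_t\|_8\le Cr^\gamma$. Hence
\[
\E\Big[\max_{i\le N}\E\big[|\Delta_Q\Gamma^{a,i}_t|^2\,\big|\,\F^N_s\big]\Big]\le CN^{1/4}r^{2\gamma}.
\]
The conditional variance of $\Delta_Q\langle\bG^a_t,\mathbf P\rangle_N=\langle\Delta_Q\bG^a_t,\mathbf P\rangle_N$ is at most $\eps|\mathbf P|_N^2$ times this maximum. By the Cauchy--Schwarz inequality,
\begin{align}\label{eq:past}
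\E|\Delta_Q\langle\bG^a_t,\mathbf P\rangle_N|\le CN^{-1/8}\sqrt\eps\,r^\gamma .
\end{align}

Next, $\E|\bG^a_t-\wt\bG^a_u|_N^2\le C(r+\eps)\le Cr$ for $u\in[s,t]$. Applied to the integral in \eqref{eq:three}, $\Delta_Q$ therefore gives a variable with $L^1$ norm at most $Cr^{k-1/2}\mathcal E_Q^{1/2}$, where
\[
\mathcal E_Q:=\sum_{b\in I}\int_0^T\|\Delta_Qv^b_u\|_2^2\,\d u+|Q|\int_{Q^-\cup Q}\E|\bw^{(k)}_u|_N^2\,\d u .
\]
Now apply $\Delta_Q$ to the expression in \eqref{eq:linear}, and recall that $\wh\xi^a_t=0$ and $\xi^a_t\ge0$. For large $N$, the bound \eqref{eq:past} is at most half of the bound \eqref{eq:signal}. We obtain
\begin{align}\label{eq:local}
\sqrt\eps\,r^\gamma\le C\big(\E[\xi^a_t]+\|\bb\|^2+\eps\big)+Cr^{k-1/2}\mathcal E_Q^{1/2}.
\end{align}

\emph{Step 4: summation.} Integrate \eqref{eq:local} over $Q$ against $\nu^a(\d t)/\nu(Q)$, sum over $a$, and multiply by $\sqrt\eps\,r^{-\theta}$. By \eqref{eq:exponents}, $\gamma-\theta=-\omega$ and $k-\frac12-\theta=-\omega/2$. Young's inequality thus gives
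\begin{align}\label{eq:local2}
\eps|Q|^{-\omega}\le\frac{C\sqrt\eps}{|Q|^\theta\nu(Q)}\sum_{a\in I}\int_Q\big(\E[\xi^a_t]+\|\bb\|^2+\eps\big)\nu^a(\d t)+C\mathcal E_Q .
\end{align}
The heavy intervals that contain a given $t$ form a chain. The quantity $|Q|^\theta\nu(Q)$ is at least $\tau$ on the smallest one, and grows by a factor of at least $2^\theta$ at each step up the chain. Hence
\[
\sum_{Q\in\mathcal H,\ Q\ni t}\frac1{|Q|^\theta\nu(Q)}\le\frac C\tau .
\]
The projections $\Delta_Q$ are orthogonal, and in each generation the sets $Q^-\cup Q$ cover a point at most twice. Therefore
\[
\sum_{Q\in\mathcal H}\mathcal E_Q\le\sum_{b\in I}\int_0^T\|v^b_u\|_2^2\,\d u+2\sum_{n\ge0}T2^{-n}\|\bw^{(k)}\|^2\le C(\|\bb\|^2+\eps).
\]
Summing \eqref{eq:local2} over $\mathcal H$ and using \eqref{eq:sel} proves \eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For large $N$, the feasible set is nonempty by Proposition~\ref{prop:upper}. It is closed and convex, and $J_N$ is continuous and strongly convex. So there is a unique optimal control $\ba^N$. Write $\bb=\ba^N-\wh\ba$ and $\Rc=\Rc(\ba^N)\ge0$. By \eqref{eq:expand},
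\begin{align}\label{eq:opt}
c\|\bb\|^2+\Rc\le V_N-V+C\eps .
\end{align}
If $\nu=0$, take $h=T$ in \eqref{eq:upper}. If $j>k$, then $\gamma=k$, and we take $h=\min(T,\eps)$. In both cases $V_N-V\le C\eps$, and \eqref{eq:opt} gives (ii).

Suppose now that $j\le k$ and $\nu\ne0$, and put $\Lambda_N=\Lambda(\sqrt\eps)$. Since $2\gamma-2k=-\omega-1$, the mesh of Lemma~\ref{lem:count}-(ii) with $\tau=\sqrt\eps$ gives $V_N-V\le C\eps\Lambda_N$. By \eqref{eq:opt},
\[
\|\bb\|^2+\Rc\le C\eps\Lambda_N .
\]
Lemma~\ref{lem:count}-(i) gives $\Lambda_N\le CN^{q/2}$ with $q<1$, so $\|\bb\|\le N^{-1/4}$ for large $N$. Apply Proposition~\ref{prop:lower} with $\tau=\sqrt\eps/\lambda$, where $\lambda\in(0,1]$. Using Lemma~\ref{lem:count}-(i) again, we get
\[
c\lambda^q\eps\Lambda_N\le\eps\Lambda(\sqrt\eps/\lambda)\le C(\eps+\|\bb\|^2)+C\lambda\eps\Lambda_N,
\]
with constants independent of $\lambda$. Since $q<1$, a small fixed $\lambda$ lets us absorb the last term. As $\Lambda_N\to\infty$, it follows that $\|\bb\|^2\ge c\eps\Lambda_N$ for large $N$. Then \eqref{eq:opt} gives $V_N-V\ge c\eps\Lambda_N$, and (i) is proved.
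\end{proof}

\begin{remark}
The theorem identifies orders of magnitude, not leading constants. Additive noise and unbounded controls are used in Lemma~\ref{lem:shift}, and the shifts in Proposition~\ref{prop:upper} require a planner who observes all agents. State-dependent or controlled volatility and nonconvex costs are not covered.
\end{remark}

\section{Explicit Rates and Examples}\label{sec:rates}

\subsection{Rates for particular multipliers}

We call $\nu\ne0$ \emph{Ahlfors $d$-regular}, for $d\in[0,1]$, if $cr^d\le\nu([t-r,t+r])\le Cr^d$ for all $t\in\operatorname{supp}\nu$ and $r\in(0,T]$. The case $d=0$ is that of finitely many atoms.

\begin{corollary}\label{cor:rates}
Let Assumptions~\ref{ass1} and \ref{ass2} hold, with $j\le k$ and $\nu\ne0$.
\begin{itemize}
\item[{\rm(i)}] If $\nu$ has a nonzero absolutely continuous part, then $V_N-V\asymp N^{-2k/(4k-2j+1)}$. If $\nu$ is singular, then $V_N-V=o(N^{-2k/(4k-2j+1)})$.
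\item[{\rm(ii)}] If $\nu$ is Ahlfors $d$-regular, then
\[
V_N-V\asymp\begin{cases}N^{-1}\log N,&\text{if }j=k\text{ and }d=0,\\[0.2em] N^{-(2k-1+d)/(4k-2j-1+2d)},&\text{otherwise}.\end{cases}
\]
\item[{\rm(iii)}] If $j=k$ and $\nu=\sum_{i\ge1}x^i\delta_{t_*(1-y^i)}$ with $x,y\in(0,1)$ and $t_*\in(0,T]$, then $V_N-V\asymp N^{-1}(\log N)^2$.
\end{itemize}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, it suffices to estimate $\Lambda(\tau)$ as $\tau\to0$.

(i) Note that $1-q/2=2k/(4k-2j+1)$. Lemma~\ref{lem:count}-(i) gives $\Lambda(\tau)\le C\tau^{-q}$. Along the dyadic intervals containing $t$, the ratios $\nu(Q)/|Q|$ converge for almost every $t$ to the density of the absolutely continuous part. If this part is nonzero, then for large $n$ at least $c2^n$ intervals of generation $n$ have mass at least $c2^{-n}$. They are heavy when $2^{-n(\theta+1)}\ge C\tau$, and so $\Lambda(\tau)\ge c\tau^{-q}$.

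Now let $\nu$ be singular, and choose $n_\tau$ with $2^{-n_\tau(\theta+1)}$ comparable to $\tau$. Generation $n$ contains at most $C\min(2^n,2^{-n\theta}/\tau)$ heavy intervals. The contribution of generation $n_\tau+i$ to $\tau^q\Lambda(\tau)$ is therefore at most $C\min(2^{i(\omega+1)},2^{-i\gamma})$, which is summable over $i\in\mathbb Z$. For fixed $i$, a heavy interval of this generation has $\nu(Q)/|Q|\ge c(i)>0$. The proportion of such intervals tends to zero. By dominated convergence, $\tau^q\Lambda(\tau)\to0$.

(ii) In generation $n$, at most $C2^{nd}$ intervals have positive mass, and each has mass at most $C2^{-nd}$. Hence at least $c2^{nd}$ of them have mass at least $c2^{-nd}$. It follows that $\Lambda(\tau)$ is comparable to the sum of $2^{n(\omega+d)}$ over the $n$ with $2^{-n(\theta+d)}\ge\tau$. This sum is of order $\tau^{-(\omega+d)/(\theta+d)}$ if $\omega+d>0$, and of order $\log(1/\tau)$ otherwise. Substituting \eqref{eq:exponents} gives the claim.

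(iii) Here $\omega=0$. Only generations $n\le C\log(1/\tau)$ contain heavy intervals, and generation $n$ has at most $C(n+1)$ intervals of positive mass. Conversely, for small $c$ and large $n$, the first $\lfloor cn\rfloor$ atoms lie in distinct intervals of generation $n$. These intervals are heavy if $n\le c'\log(1/\tau)$ with $c'$ small. Thus $\Lambda(\tau)$ is of order $\log^2(1/\tau)$.
\end{proof}

\subsection{Realization of multipliers and exponents}

All the cases above occur, already for LQ problems with one constraint on a mean.

\begin{corollary}\label{cor:realize}
Let $1\le j\le k$, and let $\nu\ne0$ be a finite nonnegative measure with compact support in $(0,T]$. Some LQ problem satisfies Assumptions~\ref{ass1} and \ref{ass2} with orders $(k,j)$ and has multiplier $\nu$. Consequently, for every $\varkappa\in(\frac12,1)$ there is such a problem with $V_N-V\asymp N^{-\varkappa}$.
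\end{corollary}

\begin{proof}
Take a chain of $k$ scalar integrators started at zero. The control drives the last coordinate, a scalar noise drives the $j$-th coordinate, and the output is the first coordinate. Thus
\[
O_t=\int_0^t\frac{(t-s)^{k-1}}{(k-1)!}\,\alpha_s\,\d s+\int_0^t\frac{(t-s)^{j-1}}{(j-1)!}\,\d W_s .
\]
Let $J(\alpha)=\frac12\E\int_0^T\alpha_t^2\d t$ and impose $\E[O_t]\ge\ell(t)$, where
\[
\wh\alpha_t:=\int_{(t,T]}\frac{(s-t)^{k-1}}{(k-1)!}\,\nu(\d s),\qquad\ell(t):=\E[\wh O_t]-\operatorname{dist}(t,\operatorname{supp}\nu).
\]
The barrier is continuous and $\ell(0)<0$, so the assumptions hold. The control $\wh\alpha$ is feasible and minimizes $J(\alpha)-\int\E[O_t]\nu(\d t)$, and its constraint is active on the support of $\nu$. It is therefore optimal, with multiplier $\nu$.

Ahlfors $d$-regular measures exist for all $d\in[0,1]$: take an atom, a self-similar Cantor measure, or the Lebesgue measure on an interval. Put $x=\varkappa/(2\varkappa-1)>1$. The exponent in Corollary~\ref{cor:rates}-(ii) equals $\varkappa$ exactly when $2k-1+d=(2j-1)x$. So we need an odd multiple of $x$ in the closed half $[1,2]$ of the circle $\R/2\mathbb Z$. If $x$ is an integer, $x$ itself will do. Otherwise, the odd multiples are dense in the circle or form a coset of a nontrivial finite subgroup, and they meet every closed half. Since $x>1$, the resulting triple has $j\le k$ and $(k-j,d)\ne(0,0)$.
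\end{proof}

\subsection{An illustrative example: agents with inertia}

Rough barriers are not needed to see different rates. Consider agents with position $P$ and velocity $S$,
\[
\d P_t=S_t\,\d t+\sigma_1\d W^1_t,\qquad\d S_t=\alpha_t\,\d t+\sigma_2\d W^2_t,
\]
where $W^1,W^2$ now denote the components of $W$. Fix $T>1$ and $g\in[0,24)$, and start from $P_0=1-g/24$ and $S_0=g/6-3$. The planner minimizes
\[
J(\alpha)=\E\int_0^T\Big(\frac12\alpha_t^2+gP_t\Big)\d t\qquad\text{subject to}\qquad\E[P_t]\ge0,\quad\forall t\in[0,T].
\]
Assumptions~\ref{ass1} and \ref{ass2} hold with $k=2$. Condition \eqref{eq:SMP} reads $\wh\alpha_t=\int_{(t,T]}(s-t)(\nu(\d s)-g\,\d s)$. It is satisfied by
\[
\nu=6\delta_1+g\mathbf 1_{(1,T]}\d t,\qquad\wh\alpha_t=6(1-t)_+-\frac g2(1-t)_+^2,
\]
for which $\E[\wh P_t]=(1-t)_+^3-\frac g{24}(1-t)_+^4$. This mean position is nonnegative and vanishes on the support of $\nu$. By convexity, $\wh\alpha$ is optimal.

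Corollary~\ref{cor:rates} now gives the order of $V_N-V$ when the average position of $N$ agents must stay nonnegative almost surely:
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c c}
 & $g>0$ & $g=0$\\ \hline
$\sigma_1\ne0$\quad($j=1$) & $N^{-4/7}$ & $N^{-3/5}$\\
$\sigma_1=0$, $\sigma_2\ne0$\quad($j=2$) & $N^{-4/5}$ & $N^{-1}\log N$
\end{tabular}
\end{center}
The two rows have the same mean-field value, optimal control and multiplier, so the location of the noise matters. The two columns have the same contact set $[1,T]$, so the rate depends on the multiplier and cannot be read from the contact set.

\appendix
\section{Proofs of Auxiliary Results}\label{appendix}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
Let $\mathcal D'$ consist of those $Q\in\mathcal D$ that have a half containing no member of $\mathcal D$, and choose such a half $E_Q$. If two chosen halves intersect, one contains the other, say $E_{Q'}\subset E_Q$. A strict inclusion would give $Q'\subset E_Q$, which is impossible. Hence $E_{Q'}=E_Q$ and $Q'=Q$.

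The minimal members of $\mathcal D$ belong to $\mathcal D'$ and are disjoint. Order them from left to right. If $Q\in\mathcal D\setminus\mathcal D'$, both halves of $Q$ contain minimal members. Let $\iota(Q)$ be the first one in the right half. Then $Q$ is the smallest dyadic interval that contains $\iota(Q)$ and its predecessor, so $\iota$ is injective. Since $|Q|^{-\omega}\le|\iota(Q)|^{-\omega}$, the inequality follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:static}]
We use the telescoping argument of \cite{JT}. Let $\zeta^1,\dots,\zeta^N$ be the samples, and consider the probability measures $\mu_i=\mu+\eps\sum_{l\le i}(\delta_{\zeta^l}-\mu)$. Their moments are bounded in every $L^p$. Taylor's formula along the segment from $\mu_{i-1}$ to $\mu_i$ gives
\[
\varphi(\mu_i)-\varphi(\mu_{i-1})=\eps\int\frac{\delta\varphi}{\delta\mu}(\mu_{i-1},x)\,(\delta_{\zeta^i}-\mu)(\d x)+R_i,\qquad\|R_i\|_p\le C_p\eps^2 .
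\]
The first term is a martingale difference of size $O(\eps)$ in every $L^p$. Summing over $i$ gives the estimate for the mean, and Burkholder's inequality gives the $L^p$ estimate.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dynamic}]
Let $Y=(S,\dots,S^{(n)})$. Denote its law by $\pi_t$ and the empirical measure of its copies by $\pi^N_t$. For a law $\pi$ of $y=(y_0,\dots,y_n)$, let $\varphi_0(\pi)$ be $\varphi$ evaluated at the first marginal, and define
\[
\varphi_{l+1}(\pi)=\int\sum_{i\le l}\langle\pa_{y_i}\varphi_l(\pi)(y),y_{i+1}\rangle\,\pi(\d y),\qquad0\le l<n .
\]
By induction, $\varphi_l$ is regular and depends only on the law of $(y_0,\dots,y_l)$, and $\pa_{y_l}\varphi_l=\pa_{y_0}\varphi_0$. The chain rule gives $\frac{\d}{\d t}\varphi_l(\pi^N_t)=\varphi_{l+1}(\pi^N_t)$ for $l<n$.

As a function of the position of the $i$-th particle, $\varphi_n(\pi^N)$ has gradient $\eps\,\pa\varphi_n(\pi^N)(y^i)$. Its Hessian is $\eps\nabla_y\pa\varphi_n(\pi^N)(y^i)$, plus $\eps^2$ times a regular function of $(\pi^N,y^i)$. By It\^o's formula, $\varphi_n(\pi^N_t)$ therefore has the martingale part displayed in \eqref{eq:dZ}. Its drift is $\Xi(\emp(\mathbf Y_t,\mathbf b_t))+O(\eps)$ in every $L^p$, for a regular function $\Xi$ that does not depend on $N$.

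Let $N\to\infty$ in the integrated identities, using Lemma~\ref{lem:static}. This gives $\d\varphi_l(\pi_t)=\varphi_{l+1}(\pi_t)\d t$ for $l<n$, and $\d\varphi_n(\pi_t)=\Xi(\Law(Y_t,b_t))\d t$. Hence $Z^{(l)}_t=\varphi_l(\pi^N_t)-\varphi_l(\pi_t)$ for $l\le n$. Another application of Lemma~\ref{lem:static} yields $\|Z^{(l)}_t\|_p\le C\sqrt\eps$ and \eqref{eq:dZ}. The Burkholder--Davis--Gundy inequality then shows that $\sqrt NZ$ is bounded in $\Cs^\gamma$.

Finally, for $l\le n$, the $l$-th derivative of $\pa\varphi(\Law(S_t))(S_t)$ has the form $\psi_l(\pi_t,Y_t)$ with $\psi_l$ regular. The mean value theorem along the segment from $Y_s$ to $Y_t$ gives
\[
\|\psi_n(\pi_t,Y_t)-\psi_n(\pi_s,Y_s)\|_p\le C\|Y_t-Y_s\|_{2p}\le C|t-s|^{\gamma-n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:multiplier}]
\emph{A strictly feasible control.} Let $O^0\in\Cs^{1/2}$ be the output for $\alpha=0$. By (A5), it satisfies the constraints strictly on some $[0,t_1]$. Take a smooth $\chi$ with values in $[0,1]$, which vanishes near $0$ and equals $1$ on $[t_1,T]$. For a constant mesh $h\le\eta_*^2$, put $w=\chi\,(o^*-\Sm_hO^0)$. The linear algebra in the proof of Lemma~\ref{lem:shift}, with expectations in place of averages and $\mathsf r=0$, gives a control with output
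\[
O^0+w=(1-\chi)O^0+\chi\,(o^*+O^0-\Sm_hO^0).
\]
By concavity and \eqref{eq:safe}, it satisfies all constraints strictly on $[0,T]$.

\emph{The multipliers.} The feasible set is thus nonempty, closed and convex, and $J$ is continuous and strongly convex. So $\wh\alpha$ exists and is unique. We use the following form of the multiplier theorem \cite[Section 8.3]{Lue}. Suppose that a convex function is minimized subject to a concave constraint with values in an ordered normed space, and that some point is mapped to the interior of the positive cone. Then there is a nonnegative continuous linear functional such that the minimizer minimizes the associated Lagrangian and complementary slackness holds. In $C([0,T];\R^m)$, this functional is a family of measures $\nu^a$ with the stated supports. Setting the derivative of the Lagrangian to zero and using Fubini's theorem gives \eqref{eq:SMP}.

\emph{Pointwise monotonicity.} Consider two random variables that agree off an event of probability $\eta$, have conditional law $\rho$ there, and equal $z_1=(x_1,u_1)$ and $z_2=(x_2,u_2)$ on that event. Apply to them the monotonicity of the gradient that follows from (A4). Dividing by $\eta$ and letting $\eta\to0$, we get
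\begin{align}\label{eq:mono}
\langle\pa F(t,\rho)(z_1)-\pa F(t,\rho)(z_2),z_1-z_2\rangle\ge2c_*|u_1-u_2|^2 .
\end{align}
In the same way, $\pa G(\mu)(\cdot)$ and $-\pa\Phi^a(\mu)(\cdot)$ are monotone.

\emph{Moments.} Fix $t$ and write $\E_t=\E[\,\cdot\,|\F_t]$. For $s\ge t$, set $x_s=\int_t^sK(s-u)\wh\alpha_u\d u$ and $X'_s=\wh X_s-x_s$. The process $X'$ solves a linear equation with deterministic forcing and additive noise, so $\E_t[\sup_{s\ge t}|X'_s|^2]\le C(1+|\wh X_t|^2)$. The last term of \eqref{eq:SMP} is a bounded deterministic function, which we call $\mathsf b$. Multiply \eqref{eq:SMP} by $\wh\alpha$, integrate over $(t,T)$ and condition on $\F_t$. This gives
\[
\E_t\Big[\int_t^T\langle\pa_uF(s,\wh\rho_s)(\wh X_s,\wh\alpha_s)+\mathsf b(s),\wh\alpha_s\rangle\,\d s+\int_{(t,T]}\langle x_s,\Pi(\d s)\rangle\Big]=0 .
\]
Compare the points $(\wh X_s,\wh\alpha_s)$ and $(X'_s,0)$ by pointwise monotonicity. By (A3), $|\pa F(s,\wh\rho_s)(X'_s,0)|\le C(1+|X'_s|+\|\wh\alpha_s\|_2)$, and the last term is square-integrable in time. The derivatives of $G$ and $\Phi^a$ have linear growth. We obtain
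\[
2c_*\E_t\int_t^T|\wh\alpha_s|^2\d s\le C\,\E_t\Big[\big(1+\sup_{s\ge t}|X'_s|\big)\Big(\int_t^T|\wh\alpha_s|^2\d s\Big)^{1/2}\Big].
\]
Hence $\E_t[\int_t^T|\wh\alpha_s|^2\d s+\sup_{s\ge t}|\wh X_s|^2]\le C(1+|\wh X_t|^2)$. Inserting this in \eqref{eq:SMP} yields, almost everywhere,
\[
|\pa_uF(t,\wh\rho_t)(\wh X_t,\wh\alpha_t)|\le C(1+|\wh X_t|).
\]
Strong convexity in (A4), applied to the random variables $(\wh X_t,\wh\alpha_t)$ and $(\wh X_t,0)$, now gives $\|\wh\alpha_t\|_2\le C$ for almost every $t$. Then \eqref{eq:mono} gives $|\wh\alpha_t|\le C(1+|\wh X_t|)$ almost everywhere, and everywhere after a change on a null set. The moment bounds follow from \eqref{eq:state} and Gronwall's inequality.
\end{proof}

\end{document}
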